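\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Lip}{\operatorname{Lip}}

\title{On the elementary geometry of sliding window clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering the sliding windows of a timeseries can return flat centroids, sine waves, or intervals of time that say little about the data.
Alexeev, Luo, Mixon and Zhang explained these three outcomes with three theorems.
We give short, self-contained proofs of all three, and we improve the bounds in the first two.
\end{abstract}

\section{Introduction}

A tempting way to find recurring shapes in a timeseries $x$ is to cluster its \textit{windows}
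\[
x_s:=\big(x(s),\,x(s+1),\,\ldots,\,x(s+w-1)\big)\in\mathbb{R}^w.
\]
Keogh and Lin~\cite{KeoghL:05} warned that the output can be unrelated to any such shapes.
For instance, the centroids often look like sine waves, which Id\'e~\cite{Ide:06} explained by way of a spectral formulation of $k$-means.
Alexeev, Luo, Mixon and Zhang~\cite{ALMZ:25} later proved three theorems on the subject: short windows give flat centroids, a dominant sinusoid of period $w$ gives sinusoidal centroids, and the windows of a random walk are best clustered, in expectation, into intervals.
Mixon, Needham and Willey~\cite{MixonNW:26} have since addressed the second problem by clustering modulo cyclic shifts.

The three theorems have equal billing in~\cite{ALMZ:25}, so we treat them all, under their original numbers.
The only earlier proofs we know of are the original ones.
The first two of these cite Wedin's $\sin\Theta$ theorem~\cite{Wedin:72}.
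The second also uses Weyl's inequality, the Fourier diagonalization of a circulant matrix, a formula for the mean window, and an entrywise estimate of the noise.
The third uses two lemmas and an exchange argument.

In Section~2, we obtain flat centroids from the triangle inequality, with no singular values at all, and the bound improves by a factor of at least $w$.
In Section~3, we obtain sine waves by evaluating one quadratic form twice, and we shed one hypothesis and one error term.
In Section~4, we write the expected $k$-means objective as a constant plus nonnegative terms, from which the minimizers can be read off.
Section~5 records two byproducts.

We follow the conventions of~\cite{ALMZ:25}.
A timeseries of length $m$ is indexed by $[m]:=\{0,\ldots,m-1\}$, its mean is $\overline{x}$, and $\|x\|_{\Lip}$ is the largest absolute difference between consecutive entries.
We write $1$ for the all-ones vector, $P_V$ for orthogonal projection onto $V$, and $\mu$ for the mean of the windows.
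\textit{Spectral clustering} into $k$ clusters begins with principal component analysis, which selects a $(k-1)$-dimensional subspace $U$ that minimizes
\[
\sum_s\dist(x_s-\mu,U)^2.
\]
Equivalently, $U$ is spanned by $k-1$ leading orthonormal eigenvectors of $\sum_s(x_s-\mu)(x_s-\mu)^\top$.
(Ties may be broken arbitrarily.)
The \textit{spectral centroids} $\mu_1,\ldots,\mu_k$ are optimal $k$-means centroids for the projections of the windows onto $\mu+U$.
All we need to know about them is that $\mu_i-\mu\in U$.

\section{Flat centroids come from least squares}

Put a zero at each end of the timeseries $(1,2,3,2,1)$, and plot the windows of length $2$:
\[
(0,1),\quad(1,2),\quad(2,3),\quad(3,2),\quad(2,1),\quad(1,0).
\]
These points spread out along the diagonal while staying close to it.
The best-fitting line fits them at least as well as the diagonal does, and two lines that both fit a long, thin cloud must be nearly parallel.
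This is our whole argument.

In this section, we set $x(t):=0$ for $t\notin[m]$ and use the windows $x_s$ with $-w<s<m$.
These are the windows of the $(w-1)$-zero-padding of $x$.
The quantities $\overline{x}$, $\|x\|_{\Lip}$ and $\|x-\overline{x}1\|_2$ still refer to the original $m$ entries.

\begin{theorem}
\label{thm.flat}
Consider the zero-padded windows of a timeseries $x$ of length $m$.
\begin{itemize}
\item[(a)]
Their mean $\mu$ lies in the span of $1$.
\item[(b)]
If $x$ is not constant and $k=2$, then each spectral centroid obeys
\[
\|P_{1^\perp}\mu_i\|_2^2
\leq\frac{4w\|x\|_\infty^2+w^2m\|x\|_{\Lip}^2}{\|x-\overline{x}1\|_2^2}\cdot\|\mu_i-\mu\|_2^2.
\]
\end{itemize}
\end{theorem}

The numerator in Theorem~1 of~\cite{ALMZ:25} is $8w^2\|x\|_\infty^2+w^3m\|x\|_{\Lip}^2$, which is at least $w$ times ours.
To see the difference, take the typical scales of a simple random walk: $\|x\|_\infty\asymp\sqrt{m}$, $\|x\|_{\Lip}=1$ and $\|x-\overline{x}1\|_2\asymp m$.
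Then (b) gives flat centroids for $w\ll m^{1/2}$, where the earlier bound requires $w\ll m^{1/3}$.

Our treatment of (a) and of the denominator follows~\cite{ALMZ:25}.
Playing the best fit against a known fit is a standard device in low-rank approximation; see~\cite{AchlioptasM:07}, and see~\cite{VuL:13} for a related use of optimality in place of perturbation theory.

\begin{proof}[Proof of Theorem~\ref{thm.flat}]
As $s$ varies, any fixed coordinate of $x_s$ runs through the entries of $x$ and $w-1$ zeros.
This gives (a).
Since $\mu_i-\mu\in U$, it follows that $\|P_{1^\perp}\mu_i\|_2=\|\mu_i-\mu\|_2\sin\theta$, where $\theta$ is the angle between the line $U$ and the span of $1$.

To bound $\theta$, compare each window with its middle entry.
With $h:=\lfloor w/2\rfloor$, we have
\[
x_s-\mu=c_s1+z_s,
\qquad
c_s:=x(s+h)-\mu(h),
\qquad
z_s(t):=x(s+t)-x(s+h).
\]
By the triangle inequality, $\sqrt{w}\,|c_s|\sin\theta=\dist(c_s1,U)\leq\dist(x_s-\mu,U)+\|z_s\|_2$.
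Now square and sum, and recall that $U$ fits at least as well as the span of $1$:
\begin{equation}
\label{eq.fit}
w\sin^2\theta\sum_sc_s^2
\leq2\sum_s\dist(x_s-\mu,U)^2+2\sum_s\|z_s\|_2^2
\leq4\sum_s\|z_s\|_2^2.
\end{equation}
On the left, $\sum_sc_s^2\geq\|x-\mu(h)1\|_2^2\geq\|x-\overline{x}1\|_2^2$.
On the right, fix $t\in[w]$, and note that the times $s+t$ and $s+h$ are at most $\frac{w}{2}$ apart.
Both lie in $[m]$ for at most $m$ values of $s$, and then $|z_s(t)|\leq\frac{w}{2}\|x\|_{\Lip}$.
Exactly one lies in $[m]$ for at most $w$ values of $s$, and then $|z_s(t)|\leq\|x\|_\infty$.
Otherwise, $z_s(t)=0$.
Hence the right-hand side of~\eqref{eq.fit} is at most $w\,(w^2m\|x\|_{\Lip}^2+4w\|x\|_\infty^2)$, which gives (b).
\end{proof}

\section{Sine waves come from regular polygons}

The sampled sine wave $(0,1,0,-1,0,1,0)$ has four windows of length $4$, namely,
\[
\pm(0,1,0,-1)
\qquad\text{and}\qquad
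\pm(1,0,-1,0).
\]
They form a square, so they have the same variance in every direction of their plane, and no variance perpendicular to it.
For any period $w\geq3$, the square becomes a regular $w$-gon in the plane
\[
V:=\operatorname{span}\Big\{\cos\tfrac{2\pi\cdot}{w},\ \sin\tfrac{2\pi\cdot}{w}\Big\}.
\]
(This roundness is familiar from topological data analysis; see Perea and Harer~\cite{PereaH:15}.)
We will show that a little noise cannot tilt the principal plane $U$ far from $V$.
Tilt is measured by the \textit{chordal distance} $d(U,V)$.
In terms of the principal angles $\theta_1,\theta_2$, or of any orthonormal basis $u_1,u_2$ of $U$, it is given by
\[
d(U,V)^2=\sin^2\theta_1+\sin^2\theta_2=\|P_{V^\perp}u_1\|_2^2+\|P_{V^\perp}u_2\|_2^2.
\]

\begin{theorem}
\label{thm.sine}
Fix positive integers $w,p$, real numbers $a,b,c$, and any timeseries $e$ of length $pw+w-1$.
Consider the $n:=pw$ windows $x_0,\ldots,x_{n-1}$ of
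\[
x(t):=a+b\sin\frac{2\pi(t-c)}{w}+e(t).
\]
\begin{itemize}
\item[(a)]
Their mean obeys $\|\mu\|_{\Lip}\leq\frac{2}{pw}\|e\|_\infty$.
\item[(b)]
Suppose $w\geq3$, $k=3$, and $|b|>\eta:=\frac{2}{\sqrt{pw}}\|e\|_2$.
Then the plane $U$, which contains every $\mu_i-\mu$, obeys
\[
d(U,V)\leq\frac{\eta}{|b|-\eta}.
\]
\end{itemize}
\end{theorem}

Theorem~2 of~\cite{ALMZ:25} assumes in addition that $e$ has mean zero, and it has the larger quantity $(\eta^2+\frac{12}{p}\|e\|_\infty^2)^{1/2}$ in place of $\eta$.
(The condition $w\geq3$ is implicit there, since otherwise $V$ is not a plane.)
The extra term can dominate: if $e$ consists of two opposite spikes, it inflates $\eta$ by a factor of order $\sqrt{w}$.

Like~\cite{ALMZ:25}, we split each window into signal and noise.
The main saving is that we never compute $\mu$, because centering can only decrease a sum of squares.
The only trigonometry we need is the product-to-sum formula, along with the fact that $\sum_{t\in[w]}\cos(\frac{2\pi jt}{w}+\phi)=0$ for integers $0<j<w$.

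\begin{proof}[Proof of Theorem~\ref{thm.sine}]
For (a), the sum telescopes, and $n$ is a period of $x-e$:
\[
\mu(t+1)-\mu(t)=\frac{x(t+n)-x(t)}{n}=\frac{e(t+n)-e(t)}{n}.
\]

For (b), the unit vectors in $V$ are $v_\phi:=\sqrt{2/w}\,\sin(\frac{2\pi\cdot}{w}+\phi)$, and $\langle v_\phi,v_\psi\rangle=\cos(\phi-\psi)$.
The windows of the sine term are $y_s:=b\sqrt{w/2}\;v_{2\pi(s-c)/w}$, which go $p$ times around a regular $w$-gon.
They sum to zero, and since $\cos^2$ averages to $\frac12$ over the polygon,
\[
\sum_s\langle y_s,v\rangle^2=\frac{b^2wn}{4}=:\sigma^2
\qquad\text{for every unit vector }v\in V.
\]
Thus $x_s-\mu=y_s+z_s$, where the $z_s$ are the windows $e_s$ of $e$ minus their mean.
Each entry of $e$ appears in at most $w$ windows, so
\[
\sum_s\|z_s\|_2^2\leq\sum_s\|e_s\|_2^2\leq w\|e\|_2^2=:\varepsilon^2.
\]
Take orthonormal eigenvectors $u_1,\ldots,u_w$ of $\sum_s(x_s-\mu)(x_s-\mu)^\top$, with eigenvalues $\lambda_1\geq\cdots\geq\lambda_w\geq0$, such that $u_1$ and $u_2$ span $U$.
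For every $v\in\mathbb{R}^w$,
\begin{equation}
\label{eq.form}
\sum_i\lambda_i\langle u_i,v\rangle^2=\sum_s\langle y_s+z_s,v\rangle^2.
\end{equation}
First, sum~\eqref{eq.form} over an orthonormal basis of $V^\perp$.
The $y_s$ drop out, leaving $\lambda_2\,d(U,V)^2\leq\varepsilon^2$.
Second, let $v$ be a unit vector in the plane $V$ that is orthogonal to $u_1$.
Then the left-hand side of~\eqref{eq.form} is at most $\lambda_2$, and the right-hand side is at least $(\sigma-\varepsilon)^2$ by the triangle inequality in $\mathbb{R}^n$, since $\varepsilon/\sigma=\eta/|b|<1$.
Together, these give $d(U,V)\leq\varepsilon/(\sigma-\varepsilon)=\eta/(|b|-\eta)$.
\end{proof}

The two evaluations of~\eqref{eq.form} supply everything for which~\cite{ALMZ:25} cites the theorems of Wedin and Weyl.
(The second is the usual Courant--Fischer choice of test vector.)

\section{Intervals come from counting triples}

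The pairwise distances in $\{0,1,2\}$ add up to $4$, while those in $\{0,1,3\}$ add up to $6$.
The excess counts the two pairs that jump over the missing point $2$.
For the windows of a random walk, the expected $k$-means objective charges for every such jump.

\begin{theorem}
\label{thm.walk}
Let $x(t):=Z_1+\cdots+Z_t$ for $t\in[m]$, where the $Z_i$ are independent with mean $0$ and variance $1$, and suppose $1\leq k\leq n:=m-w+1$.
A partition of $[n]$ into nonempty sets $C_1,\ldots,C_k$ minimizes
\[
F:=\sum_{i=1}^k\frac{1}{|C_i|}\sum_{s,s'\in C_i}\mathbb{E}\|x_s-x_{s'}\|_2^2
\]
if and only if every $C_i$ is an interval with $\lfloor\frac{n}{k}\rfloor$ or $\lceil\frac{n}{k}\rceil$ elements.
\end{theorem}

This is Theorem~3 of~\cite{ALMZ:25}, whose proof is already elementary, so our gain here is more modest.
We start from the same expected distances.
Two folklore devices, a double count and the inequality $j(j-1)\geq0$ for integers $j$, then settle the shapes and the sizes of the clusters in a single identity.

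\begin{proof}[Proof of Theorem~\ref{thm.walk}]
Up to sign, each coordinate of $x_s-x_{s'}$ is a sum of $|s-s'|$ of the $Z_i$, so $\mathbb{E}\|x_s-x_{s'}\|_2^2=w|s-s'|$.
Put $r_i:=|C_i|$.
The quantity $\frac12\sum_{s,s'\in C_i}|s-s'|$ counts the integer triples $s\leq t<s'$ with $s,s'\in C_i$.
Exactly $\binom{r_i}{2}+\binom{r_i}{3}=\frac16r_i(r_i^2-1)$ of them have $t\in C_i$, and the number $g_i$ of other triples is zero exactly when $C_i$ is an interval.
With $q:=\lfloor\frac{n}{k}\rfloor$, the relation $\sum_ir_i=n$ now gives
\begin{equation}
\label{eq.defect}
\frac{F}{w}
=\sum_{i=1}^k\bigg(\frac{r_i^2-1}{3}+\frac{2g_i}{r_i}\bigg)
=K+\sum_{i=1}^k\bigg(\frac{(r_i-q)(r_i-q-1)}{3}+\frac{2g_i}{r_i}\bigg),
\end{equation}
where $K:=\frac13\big((2q+1)n-k(q^2+q+1)\big)$ does not depend on the partition.
Both fractions in the last sum are nonnegative, and they vanish for all $i$ exactly when every $C_i$ is an interval of size $q$ or $q+1$.
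Such partitions exist, so they are the minimizers.
(If $k$ divides $n$, then $\sum_ir_i=n$ rules out size $q+1$.)
\end{proof}

\section{Discussion}

These proofs have two byproducts, each of which leaves a question open.

First, the authors of~\cite{ALMZ:25} ask what can be said when $k$ is larger than in Theorems~\ref{thm.flat} and~\ref{thm.sine}.
In both proofs, we wrote $x_s-\mu$ as an error $z_s$ plus a member of a model subspace $W$, namely, the span of $1$ or the plane $V$.
By convexity, the means $\nu_1,\ldots,\nu_k$ of \textit{any} partition of the windows obey
\[
\sum_{i=1}^k|C_i|\dist(\nu_i-\mu,W)^2\leq\sum_s\|z_s\|_2^2.
\]
Our estimates of the right-hand side therefore control the centroids of large clusters for every $k$.
Does $k$-means optimality give better control of the small ones?

Second,~\eqref{eq.defect} shows that every suboptimal partition exceeds the minimum of $F$ by at least $\frac{2w}{3}$.
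Indeed, a nonzero product of consecutive integers is at least $2$, and a cluster with a hole has $g_i\geq r_i-1\geq\frac{r_i}{2}$.
As a result, the optimal clusters of the realized walk are balanced intervals whenever every partition's objective differs from its expectation by less than $\frac{w}{3}$.
This condition is surely wasteful if one only wants intervals.
How large must $w$ be, in terms of $n$ and $k$, for intervals to be optimal with high probability?

\end{document}
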